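# Annealing is optimal at long run times under Markovian coherent control errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise is widely expected to favor smooth quantum annealing over bang-bang switching. We prove this for long run times by optimizing over all measurable protocols. We assume that the interpolating Hamiltonian has a nondegenerate ground state throughout, which covers generic transverse-field Ising instances. The multiplicative control error is a nonconstant, stationary, irreducible finite-state Markov process, and costs are averaged over it. We show that every protocol with sufficiently small failure probability is adiabatic. The minimal failure probability in time $T$ is $\mathcal L^2/T+O(T^{-4/3})$, where $\mathcal L$ is an explicit length of the ground-state path. For fixed noise, once $T$ exceeds a polynomial in the inverse gap and the Hamiltonian norms, every minimizer has a single real-analytic annealing section that covers all but $O(T^{5/6})$ of the run. The minimizers converge to one monotone schedule. Finally, the minimal failure probability of the quantum approximate optimization algorithm at depth $p$ is asymptotic to an explicit constant times $p^{-1/2}$.

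## 1 Introduction

Quantum annealing (QA, [1, 2]) and the quantum approximate optimization algorithm (QAOA, [3]) prepare the ground state of a problem Hamiltonian $C$ with the help of a mixer $B$. Both apply $uB+(1-u)C$ for a time-dependent input $u$. In QA the input varies slowly, whereas in QAOA it jumps between zero and one.

Which choice is best is an optimal control problem. Pontryagin's maximum principle first suggested bang-bang solutions [4]. Brady et al. [5] then showed that singular sections can occur, and numerical solutions approach an annealing ramp at long times [5, 6]. The maximum principle alone gives little global information. Campos Venuti et al. [7] point out that even continuity on singular sections had not been proved. They also show that, without noise, two pulses prepare the ground state of a single spin exactly.

Funcke and Berberich [8] proposed that robustness decides the question. They bounded the effect of multiplicative, or coherent, control errors by the integrated norm of the Hamiltonian and added this bound to the cost. The resulting protocols have larger singular sections, from which they inferred that QA is more robust than QAOA. Their bound, like those in [9–11], limits the damage done to a given protocol. It does not determine which protocol performs best under the noise.

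In this paper, we minimize the actual noise-averaged cost. We assume a gapped, nondegenerate ground state and a nonconstant, stationary, irreducible finite-state Markov error, and we obtain four results.

1. A converse to the adiabatic theorem holds. A protocol with failure probability $\delta$ stays within infidelity $O(\delta^{2/3})$ of the ground state for its time-averaged input, at all times (Theorem 1).
2. The minimal failure probability over all protocols of duration $T$ is $\mathcal L^2/T+O(T^{-4/3})$ (Theorem 2).
3. For large $T$, every minimizer is real-analytic on almost the entire run and close to one explicit monotone schedule. A weaker structure theorem holds for the energy cost of [5, 8] (Theorem 3).
4. The minimal failure probability of depth-$p$ QAOA is asymptotic to an explicit multiple of $p^{-1/2}$ (Theorem 4).

The constants in the first three results depend on the noise law, are polynomial in the inverse gap and the norms of $B$ and $C$, and do not otherwise depend on the dimension. The results concern high fidelity and long run times. They do not exclude fast diabatic protocols with moderate success probability.

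The closest earlier work is that of Avron, Fraas, Graf and Grech [12]. For dephasing Lindbladians, they found the $1/T$ law and the rule that the best schedule has a constant loss rate. Thermodynamic length [13] rests on the same principle. These works optimize within the adiabatic expansion, over slowly varying schedules. The main difficulty here is to rule out everything else, including resonant drives, pulse sequences and arbitrarily fast switching. Optimality of adiabatic passage is known for a three-level system with a decaying level [14], and multiplicative noise has been treated by optimal control for specific gates [15, 16]. We are not aware of an earlier global result for general annealing instances.

Section 2 states the problem. Section 3 proves the converse adiabatic theorem, and Section 4 computes the optimal cost. Section 5 derives the structure of optimal protocols from the maximum principle, and Section 6 treats QAOA. Section 7 gives an example and two consequences, and Section 8 concludes. The longer proofs are in the appendices.

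## 2 Quantum annealing with Markovian coherent control errors

Let $B$ and $C$ be Hermitian operators on a finite-dimensional Hilbert space, and set
$$H(u)=uB+(1-u)C,\qquad F=B-C .$$
We write $P(u)=|\psi(u)\rangle\langle\psi(u)|$ for the ground-state projector of $H(u)$. All results use the following two assumptions.

**(A1)** For all $u\in[0,1]$, the lowest eigenvalue of $H(u)$ is simple, with a gap of at least $\Delta>0$. Moreover, $\operatorname{Tr}P(0)P(1)\le 1/2$.

**(A2)** The error is $1+\epsilon(t)=w_{a(t)}$, where $a(t)$ is a stationary irreducible continuous-time Markov chain on a finite set, with law $\pi$. The numbers $w_a$ are positive and not all equal.

*Remark.* Consider the Ising model $B=-\sum_i\sigma_i^x$, $C=\sum_{i,j}J_{ij}\sigma^z_i\sigma^z_j$ on $N\ge2$ spins, restricted to the subspace that is even under the global spin flip. The dynamics never leaves this subspace. Suppose that the optimal configuration is unique up to the flip, as it is for all couplings outside finitely many hyperplanes. Then (A1) holds: the Perron–Frobenius theorem covers $u>0$, and $\operatorname{Tr}P(0)P(1)=2^{1-N}$. Assumption (A2) covers telegraph noise and finite sums of telegraph signals, provided $|\epsilon|<1$.

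**Noise-averaged optimal annealing.** A protocol is a measurable function $u:[0,T]\to[0,1]$. It may depend on the instance and on the law of the error, but not on its realization. The state obeys
$$|\dot x_\epsilon\rangle=-i(1+\epsilon(t))H(u(t))|x_\epsilon\rangle,\qquad |x_\epsilon(0)\rangle=|\psi(1)\rangle .$$
The task is to minimize $J=\mathbb E\langle x_\epsilon(T)|R|x_\epsilon(T)\rangle$. For $R=\mathrm I-P(0)$, the cost is the *failure probability*, which we always denote by $\delta$. For $R=C-\lambda_{\min}(C)$, it is the *residual energy*.

**Constants.** Let $M=\max\{1,\|B\|_{\rm op},\|C\|_{\rm op},1/\Delta\}$. The letter $K$ stands for constants of the form $k_0M^{m_0}$, where $k_0$ depends only on the noise law and $m_0$ is absolute. Its value may change between occurrences, and $O(\cdot)$ hides such a constant. We write $\delta_0$ for a sufficiently small constant of the form $1/K$, and $T_0$ for a sufficiently large one of the form $K$. Both costs satisfy
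$$M^{-1}(\mathrm I-P(0))\le R\le 2M(\mathrm I-P(0)). \tag{1}$$

**The averaged system.** Define the conditional density matrices
$$X_a(t)=\mathbb E\big[\,|x_\epsilon(t)\rangle\langle x_\epsilon(t)|\ \big|\ a(t)=a\,\big].$$
We regard $X=(X_a)$ as an element of the real Hilbert space of families of Hermitian matrices, with $\langle X,X'\rangle=\sum_a\pi_a\operatorname{Tr}X_aX'_a$. A single matrix is identified with a constant family, so $\|\cdot\|$ is the Hilbert–Schmidt norm on matrices. We write $\pi(X)=\sum_a\pi_aX_a$ and $w_0=\pi(w)$.

Let $Q$ be the generator of the time-reversed chain, so that its adjoint $Q^*$ with respect to $\pi$ generates $a(t)$. The Markov property gives Kubo's stochastic Liouville equation [17],
$$\dot X=\mathcal A_{u(t)}X,\quad X(0)=P(1),\qquad (\mathcal A_uX)_a=-iw_a[H(u),X_a]+\sum_{a'}Q_{aa'}X_{a'} . \tag{2}$$
Here $\mathcal A_u=\mathcal A_0+u\mathcal B$, where $\mathcal BX=-iw[F,X]$ is antisymmetric. We have $\mathcal A_uP(u)=\mathcal A_u^*P(u)=0$. The commutator $\mathcal G=[\mathcal B,\mathcal A_u]$ does not depend on $u$.

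The Dirichlet form $\mathcal E(X,X')=-\frac12\langle X,(Q+Q^*)X'\rangle$ vanishes if one argument is constant. By irreducibility, there is a $\kappa>0$ with
$$\mathcal E(X):=\mathcal E(X,X)=-\langle X,\mathcal A_uX\rangle\ge\kappa\|X-\pi(X)\|^2 . \tag{3}$$

Given $u\in[0,1]$, put $P^\perp=\mathrm I-P(u)$ and call $A^{\rm od}=PAP^\perp+P^\perp AP$ the *off-diagonal* part of a matrix $A$. The gap implies
$$\|[H(u),A]\|\ge\Delta\|A^{\rm od}\| . \tag{4}$$

## 3 Robust protocols are adiabatic

Let $\rho=\pi(X)$ be the averaged state, and put
$$Y=X-\rho,\qquad y=\|Y\|,\qquad \eta=\delta^{1/3}.$$
Thus $Y$ measures the correlation between the state and the current value of the error. We extend $u$ by $1$ and $X$ by $P(1)$ to negative times, and define the moving average $\bar u(t)=\int_{t-1}^tu(t')\,dt'$.

**Theorem 1 (converse adiabatic theorem).** *Under (A1) and (A2), every protocol satisfies*
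$$1-\operatorname{Tr}P(\bar u(t))\rho(t)\le K\delta^{2/3}\qquad\text{for all }t\in[0,T].$$

*Proof.* We may assume $\delta\le\delta_0$. By (3), $\frac d{dt}\|X\|^2=-2\mathcal E(Y)$. Also $\|X(0)\|=1$ and $\|X(T)\|\ge\langle P(0),X(T)\rangle=1-\delta$. Hence
$$\int_0^T\mathcal E(Y)\,dt\le\delta,\qquad \int_0^Ty^2\,dt=O(\delta),\qquad y=O(\eta). \tag{5}$$
The last bound holds because $y$ is $K$-Lipschitz and $y(0)=0$, so that $\int_0^ty^2\ge y(t)^3/(3K)$.

Next, write (2) as
$$\dot X=-iw[H(u),\rho]+\mathcal A_uY. \tag{6}$$
Since $w$ is not constant, we can define
$$f=1-\frac{w_0(w-w_0)}{\pi((w-w_0)^2)},\qquad z=\pi(fX).$$
Then $\pi(f)=1$ and $\pi(fw)=0$. The first term of (6) therefore drops out of $\dot z$, and
$$z-\rho=O(y),\qquad \dot z=O(y). \tag{7}$$
In words, the state can only move while it is correlated with the error.

By (5) and (7), $\rho$ varies by $O(\eta)$ on any interval of length one. Averaging (6) gives $\dot\rho=-iw_0[H(u),\rho]+O(y)$. Integration over $[t-1,t]$ then yields $[H(\bar u(t)),\rho(t)]=O(\eta)$. By (4), the off-diagonal part of $\rho(t)$ with respect to $P(\bar u(t))$ is $O(\eta)$.

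Put $m(t)=\operatorname{Tr}P(\bar u(t))\rho(t)$. We obtain
$$(1-\delta)^2-y^2\le\|\rho\|^2\le m^2+(1-m)^2+O(\eta^2),$$
so $m(1-m)=O(\eta^2)$. The function $m$ is continuous and $m(0)=1$. For small $\delta_0$ it cannot reach $1/2$, and the claim follows. ∎

*Remark.* The noise-free two-pulse solution of [7] shows that the theorem fails for constant $w$. Accordingly, the constants grow as the noise becomes weak.

## 4 Optimal cost and optimal schedule

Let $|j\rangle$ be an eigenbasis of $H(v)$, with $|0\rangle=|\psi(v)\rangle$ and excitation energies $\omega_j$. Define
$$g(v)=\sum_{j\ge1}S(\omega_j)\frac{|\langle j|F|0\rangle|^2}{\omega_j^2},\qquad S(\omega)=2\operatorname{Re}\,\pi\big((i\omega w-Q)^{-1}1\big). \tag{8}$$
The inverse exists for $\omega\ne0$, because a vector in the kernel has zero Dirichlet form and is therefore constant. We also need
$$c(v)=\chi\,\|[F,P(v)]\|^2,\qquad \chi=\tfrac12\sum_{a,a'}\pi_aQ_{aa'}(w_a-w_{a'})^2>0 .$$
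The function $g$ will measure the cost of moving along the ground-state path, and $c$ the cost of oscillating around it.

**Lemma 1 (path estimates).** *The following holds for $v$ in an interval $I=[-1/K,1+1/K]$.*

*(a) $\|[F,P(v)]\|\ge1/K$.*

*(b) There are unique off-diagonal families $Z(v)$ and $\tilde Z(v)$ with $\mathcal A_vZ=\mathcal A_v^*\tilde Z=P'(v)$. The functions $P$, $Z$, $\tilde Z$ are real-analytic and, with their first two derivatives, are $O(1)$.*

*(c) $g=\mathcal E(Z)=-\langle Z,P'\rangle=-\langle\tilde Z,P'\rangle\ge1/K$.*

The proof is in Appendix A. We define the length $\mathcal L$ and the schedule $u_\star:[0,1]\to[0,1]$ by
$$\ell(v)=\int_v^1\sqrt{g},\qquad \mathcal L=\ell(0),\qquad \ell(u_\star(s))=\mathcal Ls .$$
The schedule is real-analytic and decreases strictly from $1$ to $0$.

**Theorem 2 (optimal cost).** *Assume (A1) and (A2).*

*(i) Every protocol satisfies $T\delta\ge\mathcal L^2-K\delta^{1/3}$.*

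*(ii) For $T\ge T_0$, the protocol $u_\star(t/T)$ has $\delta=\mathcal L^2/T+O(T^{-3/2})$. Hence*
$$\min_u\delta=\frac{\mathcal L^2}{T}+O(T^{-4/3}),$$
*and the minimal residual energy lies between $1/(KT)$ and $K/T$.*

*(iii) If $T\ge T_0$ and $\delta\le(1+\alpha)\mathcal L^2/T$ with $\alpha\in[0,1]$, then*
$$\sup_{t}|\bar u(t)-u_\star(t/T)|=O(\sqrt\alpha+T^{-1/6}).$$

The minima exist because the protocols form a weak-* compact set on which the solution of (2) depends continuously.

The lower bound must hold for inputs with no regularity at all. The next lemma extracts a slow coordinate from any successful protocol. Put $\Xi(v)=-i(w-w_0)[F,P(v)]$, so that $\mathcal E(\Xi(v))=c(v)$.

**Lemma 2 (slow coordinate).** *For every protocol with $\delta\le\delta_0$, there is a Lipschitz function $v:[0,T]\to I$ with $v(0)=1$, $v(T)=O(\eta)$ and the following properties.*

*(a) $v=\bar u+O(\eta)$, $X=P(v)+O(\eta)$ and $\dot v=O(y)$.*

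*(b) $\dot Y=(u-v)\,\Xi(v)+O(\eta)$.*

*(c) If $u$ is constant on an interval $\mathcal I$, then $\min\{1,|\mathcal I|\}\,|u-v(t)|=O(\eta)$ for all $t\in\mathcal I$.*

*(d) For every $\phi\in C^1(I)$,*
$$\phi(v)g(v)\dot v=\phi(v)\,\mathcal E(Z(v),Y)+\dot r+e, \tag{9}$$
*where $r$ is Lipschitz, $|r|\le K\|\phi\|_{C^1}\eta$ and $|e|\le K\|\phi\|_{C^1}\eta y$. Moreover, $e=0$ whenever $v\notin\operatorname{supp}\phi$.*

The proof is in Appendix B. The upper bound follows from a second lemma, proved in Appendix C. It allows rapid switching, which we need for QAOA.

**Lemma 3 (cost of slow protocols).** *Let $\gamma:[0,1]\to[0,1]$ be $C^2$ with $\gamma(0)=1$ and $\gamma(1)=0$. Let $T\ge1$ and $v(t)=\gamma(t/T)$. Suppose that $u$ is a protocol for which $U(t)=\int_0^t(u-v)$ satisfies $U(T)=0$, $|U|\le A/T$ and $|\int_0^tU|\le A/T^2$ for all $t$. Then*
$$\delta=\int_0^T\big(g(v)\dot v^2+c(v)U^2\big)\,dt+O(T^{-3/2}),$$
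*where the constant also depends polynomially on $A$ and $\|\gamma\|_{C^2}$.*

*Proof of Theorem 2.* For (i), we may assume $\delta\le\delta_0$. Take $\phi=-g^{-1/2}$ in (9). Its left side is then $\frac d{dt}\ell(v)$. We use $|\mathcal E(Z,Y)|\le\sqrt{g\,\mathcal E(Y)}$ and $y\le\sqrt{\mathcal E(Y)/\kappa}$. For $t_1<t_2$, the Cauchy–Schwarz inequality gives
$$\ell(v(t_2))-\ell(v(t_1))\le K\eta+(1+K\eta)\Big((t_2-t_1)\int_{t_1}^{t_2}\mathcal E(Y)\,dt\Big)^{1/2}. \tag{10}$$
On $[0,T]$, this and (5) yield $\mathcal L-K\eta\le(1+K\eta)\sqrt{T\delta}$, which implies (i). In particular, $\delta>0$.

For (ii), apply Lemma 3 with $\gamma=u_\star$ and $U=0$, and note that $\sqrt{g(u_\star)}\,u_\star'=-\mathcal L$. A minimizer therefore has $\eta=O(T^{-1/3})$, and (i) gives the matching lower bound. The statement on the energy follows from (1).

For (iii), fix $t$ and put
$$s=t/T,\qquad s'=\delta^{-1}\int_0^t\mathcal E(Y),\qquad \xi=\ell(v(t))/\mathcal L,\qquad \beta=\alpha+T^{-1/3}.$$
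Applying (10) on $[0,t]$ and on $[t,T]$ gives
$$\xi\le\sqrt{ss'}+O(\beta),\qquad 1-\xi\le\sqrt{(1-s)(1-s')}+O(\beta).$$
Adding these shows $(\sqrt s-\sqrt{s'})^2=O(\beta)$. By the inequality of arithmetic and geometric means, the same two bounds give $\xi=(s+s')/2+O(\beta)$. Hence $\xi=s+O(\sqrt\beta)$. Since $\ell'\le-1/K$ and $v=\bar u+O(\eta)$, the claim follows. ∎

## 5 Structure of optimal protocols

Theorem 2 controls only the moving average of the input. It leaves open that the optimum switches rapidly. We now exclude this with Pontryagin's maximum principle.

The co-state and the switching function are defined by
$$\dot\Lambda=-\mathcal A_{u(t)}^*\Lambda,\qquad\Lambda(T)=R,\qquad \mu=-\langle\Lambda,\mathcal BX\rangle .$$
A variation $u_1$ of the input changes $J$ by $-\int\mu u_1\,dt$ to first order. Hence every optimal protocol is an *extremal*: almost everywhere, $u=1$ where $\mu>0$ and $u=0$ where $\mu<0$. Protocols that agree almost everywhere are identified. An *annealing section* is an interval on which $u$ is real-analytic and takes values in $(0,1)$.

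**Theorem 3 (optimal protocols anneal).** *Assume (A1) and (A2). Let $u$ be an extremal for the failure probability or the residual energy, with $\delta\le\delta_0$.*

*(i) There may be an initial bang $u=0$ and a final bang $u=1$, each of length $O(\delta^{1/3})$. At almost all other times, $|u-\bar u|=O(\delta^{1/3})$.*

*(ii) Every interval on which $K\delta^{1/3}<\bar u<1-K\delta^{1/3}$ is an annealing section. One such interval has length at least $1/(K\delta)$.*

*For $T\ge T_0$, these statements apply to every minimizer of either cost, with $\delta=O(1/T)$. Minimizers of the failure probability also satisfy the following.*

*(iii) The whole interval $[KT^{5/6},\,T-KT^{5/6}]$ is an annealing section, and*
$$|u(t)-u_\star(t/T)|=O(T^{-1/6})\quad\text{for almost all }t\in[KT^{-1/3},\,T-KT^{-1/3}].$$

In particular, no bang-bang protocol with $\delta\le\delta_0$ is even a stationary point of the problem.

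To prove the theorem, we differentiate $\mu$ twice. For a constant linear map $\mathcal M$, we have $\frac d{dt}\langle\Lambda,\mathcal MX\rangle=\langle\Lambda,[\mathcal M,\mathcal A_u]X\rangle$. Hence $\dot\mu=-\langle\Lambda,\mathcal GX\rangle$ is Lipschitz. With $v$ from Lemma 2,
$$\ddot\mu=k\,(u-v)-\langle\Lambda,[\mathcal G,\mathcal A_v]X\rangle,\qquad k=\langle\Lambda,[\mathcal B,\mathcal G]X\rangle . \tag{11}$$

**Lemma 4 (strict Kelley condition).** *If $\delta\le\delta_0$, then $k\ge1/K$ and $\langle\Lambda,[\mathcal G,\mathcal A_v]X\rangle=O(\eta)$ at all times.*

The proof is in Appendix D. Positivity of $k$ is the strict form of Kelley's condition [18]. The lower bound is proportional to $\chi$, so it comes entirely from the fluctuations of the error.

*Proof of Theorem 3.* By Lemma 4, $\ddot\mu=k(u-v)+O(\eta)$ with $k\ge1/K$. Let $K_1$ be sufficiently large compared with the constants in Lemmas 2 and 4. We distinguish three cases.

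1. Let $\mathcal I$ be a component of $\{\mu>0\}$, so that $u=1$ on $\mathcal I$. Suppose that $1-v\ge K_1\eta$ somewhere on $\mathcal I$. Lemma 2(c) gives $|\mathcal I|<1$. Since $\dot v=O(\eta)$, we have $1-v\ge K_1\eta/2$ throughout $\mathcal I$, and so $\mu$ is strictly convex there. A positive convex function cannot vanish at both ends of an interval. Hence $\mathcal I$ contains $0$ or $T$, and $v(0)=1$ excludes $0$. Lemma 2(c) at $t=T$ gives $|\mathcal I|=O(\eta)$, so $\mathcal I$ is the final bang. On every other component, $v=1+O(\eta)$.

2. Let $\mathcal I$ be a component of $\{\mu<0\}$, so that $u=0$ on $\mathcal I$. If $v\ge K_1\eta$ somewhere on $\mathcal I$, the same argument shows that $\mu$ is strictly concave there. Now $v(T)=O(\eta)$ excludes $T$, so $\mathcal I$ is an initial bang of length $O(\eta)$. On every other component, $v=O(\eta)$.

3. On $\{\mu=0\}$ we have $\dot\mu=\ddot\mu=0$ almost everywhere, because the derivative of a Lipschitz function vanishes almost everywhere on a level set. Thus $u=v+O(\eta)$.

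Since $v=\bar u+O(\eta)$, this proves (i).

For large $K$, the first two cases cannot occur where $K\eta<\bar u<1-K\eta$. On such an interval, $\mu\equiv0$ and $u\in(0,1)$. Equation (11) then gives
$$u=\frac{\langle\Lambda,[\mathcal G,\mathcal A_0]X\rangle}{\langle\Lambda,[\mathcal B,\mathcal G]X\rangle},$$
with nonzero denominator. With this feedback, $(X,\Lambda)$ solves an analytic differential equation, so $u$ is real-analytic.

The function $\bar u$ passes from $1-K\eta$ to $K\eta$ during some interval of this kind, say of length $\tau$. Then $1/2\le\int|\dot v|\le K\sqrt{\tau\delta}$ by Lemma 2(a) and (5). This proves (ii).

By Theorem 2(ii) and (1), minimizers of either cost have $\delta=O(1/T)$. For the failure probability, Theorem 2(iii) applies with $\alpha=O(T^{-1/2})$ and gives $\bar u=u_\star(t/T)+O(T^{-1/6})$. Since $u_\star'\le-1/K$, statement (iii) follows from (i) and (ii). ∎

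*Remark.* The theorem permits the two end bangs found in [5, 7] and bounds their length. We do not prove that they are present.

## 6 Optimal bang-bang protocols

A QAOA protocol of depth $p$ takes values in $\{0,1\}$ and consists of at most $2p$ pulses of arbitrary positive durations. Let $\delta_p$ be the infimum of the failure probability over these protocols, with free total time. Define
$$h(v)=\frac{v^2(1-v)^2c(v)}{12},\qquad \mathcal L_{\rm b}=\int_0^1g^{1/2}h^{1/6}\,dv .$$

**Theorem 4 (optimal QAOA).** *For a fixed instance and noise law satisfying (A1) and (A2),*
$$\lim_{p\to\infty}\sqrt p\;\delta_p=4\cdot3^{-3/4}\,\mathcal L_{\rm b}^{3/2}.$$

The proof is in Appendix E. The exponent comes from a simple balance. Moving along the path in time $T$ costs order $1/T$. Switching with period $T/p$ costs order $T^3/p^2$. The sum is smallest for $T$ of order $\sqrt p$.

Thus, as $\delta\to0$, annealing reaches failure probability $\delta$ in time asymptotic to $\mathcal L^2/\delta$, while QAOA needs order $\delta^{-2}$ layers however its angles are trained. Without noise, prescribed annealing-type angles already give residual energy $O(1/p)$ [19].

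## 7 Example and consequences

**Telegraph noise.** Let $\epsilon=\pm\hat\epsilon$ with equal probabilities, $0<\hat\epsilon<1$, and autocorrelation $\hat\epsilon^2e^{-\kappa|t|}$. Inverting a $2\times2$ matrix gives
$$S(\omega)=\frac{2\kappa\hat\epsilon^2}{\kappa^2+(1-\hat\epsilon^2)^2\omega^2},\qquad\chi=\kappa\hat\epsilon^2 .$$
For a two-level system with gap $\omega(u)$, the product $\omega|\langle1|F|0\rangle|$ does not depend on $u$. The optimal schedule therefore satisfies
$$|u_\star'|\propto\omega^2\sqrt{\kappa^2+(1-\hat\epsilon^2)^2\omega^2}.$$
For fast noise, this tends to the local adiabatic rule $|u'|\propto\omega^2$ of Roland and Cerf [20].

**Free end time with depolarization.** Funcke and Berberich ask how robustness to control errors trades off against decoherence. Theorem 2 answers this for global depolarization at rate $\Gamma$ in dimension $d$. The total failure probability is then
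$$e^{-\Gamma T}\delta+(1-1/d)(1-e^{-\Gamma T}).$$
Put $\Gamma'=(1-1/d)\Gamma$ and let $\Gamma\to0$. The total can tend to zero only if $\Gamma T\to0$ and $\delta\to0$, in which case it equals $(1+o(1))(\delta+\Gamma'T)$. By Theorem 2, its infimum over all protocols and end times is $(2+o(1))\mathcal L\sqrt{\Gamma'}$. The schedule $u_\star$ with $T=\mathcal L/\sqrt{\Gamma'}$ attains this asymptotically.

**A fixed norm penalty leaves an error floor.** The method of [8] minimizes the noise-free cost $\langle C\rangle+\zeta\int q(u)\,dt$ with $q(u)=\|H(u)\|_{\rm op}$. Suppose that $\zeta>0$ is fixed and that $q$ is not constant. Then the failure probability of its minimizers under (A2) is bounded away from zero, uniformly in $T$.

To see this, compare with the constant input that attains $q_0=\min q$. This gives $\int_0^T(q(u)-q_0)\le2M/\zeta$. By convexity, $\int_1^T(q(\bar u)-q_0)\le2M/\zeta$ as well. Choose $[v_1,v_2]\subset(0,1)$ such that $q-q_0$ is bounded away from zero on a neighborhood of it. If $\delta$ is small, the slow coordinate crosses this interval. By Lemma 2(a) and (5), the crossing takes time at least $(v_2-v_1)^2/(K\delta)$. Since $\bar u=v+O(\eta)$, this contradicts the bound on the integral for small $\delta$.

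For the Ising model, $q$ is not constant. Otherwise $\|B+C\|_{\rm op}=\|B\|_{\rm op}+\|C\|_{\rm op}$, and one of the states $|\pm\rangle^{\otimes N}$ would be an eigenvector of $C$.

## 8 Conclusion

We showed that Markovian coherent control errors select annealing among all protocols, provided that the ground state is nondegenerate and the run time is long. High fidelity forces the state to follow the ground-state path. The errors also make the singular control problem nondegenerate, so the exact optimum is smooth on almost the entire run. The optimal failure probabilities of annealing and of QAOA follow with exact leading constants.

Several questions remain open. Our lower bounds also hold for the worst case over any class of bounded signals that contains the sample paths of the error, but our upper bounds concern only the average. For the residual energy, we determined the order of the optimal cost but not its leading constant. Degenerate optimal solutions and independent errors on $B$ and $C$ are not covered.

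## Appendix A. Proof of the path estimates (Lemma 1)

Choose $I$ so that the gap is at least $\Delta/2$ on it. Then (4) holds on $I$ with $\Delta/2$ in place of $\Delta$. The resolvent formula shows that $P$ is analytic and that its first three derivatives are $O(1)$ in operator norm. They have rank at most four, so they are also $O(1)$ in Hilbert–Schmidt norm. The derivative $P'$ is off-diagonal and satisfies $[H,P']=-[F,P]$.

(a) Fix $v\in[0,1]$. By (A1), the angle between $\psi(0)$ and $\psi(1)$ is at least $\pi/4$. By continuity, some $\psi(u)$ makes the angle $\pi/8$ with $\psi(v)$. The off-diagonal part of $P(v)$ with respect to $P(u)$ then has norm $1/2$. Since $[H(u),P(v)]=(u-v)[F,P(v)]$, inequality (4) gives $\|[F,P(v)]\|\ge\Delta/2$. After shrinking $I$, the bound $\Delta/4$ holds on all of $I$. It follows that $\|P'\|\ge1/K$.

(b) The off-diagonal families are invariant under $\mathcal A_v$ and $\mathcal A_v^*$. Let $W$ be off-diagonal and put $W_1=W-\pi(W)$. By (3),
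$$\kappa\|W_1\|^2\le\|\mathcal A_vW\|\,\|W\| .$$
Averaging gives $\pi(\mathcal A_vW)=-iw_0[H,\pi(W)]+O(\|W_1\|)$. By (4), therefore,
$$\|W\|\le K\|\mathcal A_vW\|+K\|W_1\|\le K\|\mathcal A_vW\|+K\sqrt{\|\mathcal A_vW\|\,\|W\|}.$$
Hence $\|W\|\le K\|\mathcal A_vW\|$, and the same holds for $\mathcal A_v^*$.

Let $\mathcal P_v$ be the orthogonal projection onto the off-diagonal families. The map $\mathcal A_v\mathcal P_v+(1-\mathcal P_v)$ is analytic in $v$ and has an inverse of norm $O(1)$. Applying this inverse to $P'$ gives $Z$, and differentiating gives the stated bounds. The argument for $\tilde Z$ is the same.

(c) We have
$$\langle\tilde Z,P'\rangle=\langle\tilde Z,\mathcal A_vZ\rangle=\langle P',Z\rangle=\langle\mathcal A_vZ,Z\rangle=-\mathcal E(Z).$$
In the eigenbasis, $\langle j|P'|0\rangle=-\langle j|F|0\rangle/\omega_j$ and
$$\langle j|Z|0\rangle=\langle j|P'|0\rangle\,(Q-i\omega_jw)^{-1}1 .$$
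Adding the entries $(j,0)$ and $(0,j)$ shows that $-\langle Z,P'\rangle$ equals (8).

Finally, multiply $\mathcal A_vZ=P'$ by the function $f$ of Section 3 and average. The contribution of $\pi(Z)$ vanishes, which leaves $P'=\pi\big(f\mathcal A_v(Z-\pi(Z))\big)$. By (3), $\|P'\|\le K\sqrt g$, so $g\ge1/K$. ∎

## Appendix B. Construction of the slow coordinate (Lemma 2)

For a Hermitian matrix $z$ with $[F,z]\neq0$, let
$$\nu(z)=-\frac{\langle i[C,z],\,i[F,z]\rangle}{\|[F,z]\|^2}.$$
This is the real number that minimizes $\|[H(\nu),z]\|$, and $\nu(P(u))=u$. By Lemma 1(a), $\nu$ has derivative $O(1)$ within distance $1/K$ of each $P(u)$.

(a) Since $\|X\|\le1$, Theorem 1 gives
$$\|X-P(\bar u)\|^2\le2\big(1-\operatorname{Tr}P(\bar u)\rho\big)=O(\eta^2).$$
Hence the matrix $z$ of Section 3 satisfies $z=P(\bar u)+O(\eta)$. Define $v(t)=\nu(z(t))$. Then $v(0)=1$, and (a) follows from (7). Likewise, $\|X(T)-P(0)\|^2\le2\delta$ gives $v(T)=O(\eta)$.

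(b) Put $D_0=-i[H(v),z]$ and $D_1=-i[F,z]$. The definition of $\nu$ gives $\langle D_0,D_1\rangle=0$. Moreover,
$$D_0=O(\eta),\qquad \dot D_1=O(y),\qquad\|D_1\|\ge1/K .$$
Let $\Sigma=(w-w_0)D_1$, so that $\Sigma=\Xi(v)+O(\eta)$. Subtracting from (6) its average, and using (7), we get
$$\dot Y=(u-v)\Sigma+(w-w_0)D_0+O(y). \tag{12}$$
This proves (b).

(c) Define $U=\langle\Sigma,Y\rangle/\|\Sigma\|^2$. The term with $D_0$ in (12) is orthogonal to $\Sigma$. Therefore
$$U=O(y),\qquad u-v=\dot U+O(y). \tag{13}$$
Integrate the second relation over a subinterval of $\mathcal I$ of length $\min\{1,|\mathcal I|\}$ whose closure contains $t$. Since $v$ varies by $O(\eta)$ there, (c) follows.

(d) We first show that a rapidly oscillating input contributes, to leading order, only a total derivative. By (12) and (13), $\dot Y=\dot U\Sigma+O(\eta)$. Put $W=UY-\frac12U^2\Sigma$, which is $O(y^2)$. Then
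$$\dot W=\dot UY+U(\dot Y-\dot U\Sigma)-\tfrac12U^2\dot\Sigma=(u-v)Y+O(\eta y). \tag{14}$$

Now let $\Theta(v)=-\frac12(Z+\tilde Z)$. By Lemma 1,
$$\langle\Theta,P'\rangle=g,\qquad \mathcal A_v^*\Theta=-\tfrac12(\mathcal A_v^*+\mathcal A_v)Z=-\tfrac12(Q+Q^*)Z .$$
Averaging the second identity gives $[H(v),\pi(w\Theta)]=0$. Since $\pi(w\Theta)$ is off-diagonal, it vanishes. Pairing (6) with $\Theta$ therefore removes its first term, and
$$\langle\Theta,\dot X\rangle=\mathcal E(Z,Y)+\langle\mathcal B^*\Theta,(u-v)Y\rangle .$$
On the other hand,
$$g\dot v=\langle\Theta,\dot X\rangle-\big\langle\Theta,\tfrac d{dt}(X-P(v))\big\rangle .$$
Multiply by $\phi(v)$, insert (14) and apply the product rule. This gives (9) with
$$r=\langle\phi\,\mathcal B^*\Theta,W\rangle-\langle\phi\,\Theta,X-P(v)\rangle .$$
The remainder $e$ consists of the error from (14), multiplied by $\phi\,\mathcal B^*\Theta$, and of the terms
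$$\dot v\,\langle(\phi\Theta)',X-P(v)\rangle-\dot v\,\langle(\phi\,\mathcal B^*\Theta)',W\rangle .$$
Each is $O(\|\phi\|_{C^1}\eta y)$ and vanishes when $v\notin\operatorname{supp}\phi$. ∎

## Appendix C. Cost of slow protocols (Lemma 3)

We combine Goh's transformation [21] with the integration by parts used in [12]. Put $\hat X=e^{-U\mathcal B}X$. The map $e^{-U\mathcal B}$ is orthogonal, so $\|\hat X\|\le1$. Also $\hat X=X$ at $t=0$ and $t=T$. Taylor's formula gives
$$\dot{\hat X}=e^{-U\mathcal B}\mathcal A_ve^{U\mathcal B}\hat X=\big(\mathcal A_v-U\mathcal G+\tfrac12U^2[\mathcal B,\mathcal G]\big)\hat X+O(T^{-3}). \tag{15}$$
Let $m=\langle P(v),\hat X\rangle$, so that $m(0)=1$ and $m(T)=1-\delta$. We use $\mathcal A_v^*P=0$ and $\langle P',\hat X\rangle=\langle\tilde Z,\mathcal A_v\hat X\rangle$. Together with (15), these give
$$\dot m=\dot v\langle\tilde Z,\dot{\hat X}\rangle+U\langle V,\hat X\rangle+\tfrac12U^2\langle P,[\mathcal B,\mathcal G]\hat X\rangle+O(T^{-3}). \tag{16}$$
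Here $V=\mathcal G^*(\dot v\tilde Z-P)$ satisfies $V=O(1)$ and $\dot V=O(1/T)$.

Integrate (16) over $[0,t]$. The first term gives $O(1/T)$ by parts, because $\frac d{dt}(\dot v\tilde Z)=O(T^{-2})$. For the second, integration by parts against $\int U=O(T^{-2})$ gives
$$\int_0^tU\langle V,\hat X\rangle=O\big(T^{-2}+T^{-1}\sup\|\dot{\hat X}\|\big)=O(1/T). \tag{17}$$
The third term gives $O(1/T)$ directly. Hence $\|\hat X-P(v)\|^2\le2(1-m)=O(1/T)$. By (15), it follows that $\dot{\hat X}=O(T^{-1/2})$.

With these improved bounds, (17) is $O(T^{-3/2})$. In the third term, and in the first after integration by parts, replacing $\hat X$ by $P(v)$ changes the integral by $O(T^{-3/2})$. After this replacement, the first term is $\dot v^2\langle\tilde Z,P'\rangle=-g\dot v^2$. The third is $-cU^2$, because
$$\tfrac12\langle P,[\mathcal B,[\mathcal B,\mathcal A_v]]P\rangle=\langle\mathcal BP,\mathcal A_v\mathcal BP\rangle=-\mathcal E(\mathcal BP)=-c .$$
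Integrating over $[0,T]$ proves the lemma. ∎

## Appendix D. Proof of the Kelley condition (Lemma 4)

Fix $t$ and write $P=P(v(t))$. Let $\Phi$ be the noisy propagator from $t$ to $T$. The backward equation of the chain gives
$$\Lambda_a(t)=\mathbb E[\Phi^\dagger R\Phi\mid a(t)=a].$$
Thus $0\le\Lambda_a\le2M$ and $\langle\Lambda,X\rangle=J=O(\delta)$.

Since $X_a^2\le X_a$, we have $\|\Lambda_aX_a\|^2\le2M\operatorname{Tr}\Lambda_aX_a=O(\delta)$. Lemma 2(a) then gives $\Lambda_aP=O(\eta)$. Hence $\Lambda_a^0=P^\perp\Lambda_aP^\perp$ differs from $\Lambda_a$ by $O(\eta)$ in operator norm.

Next, consider the density matrices $\Pi_a=\mathbb E[\Phi^\dagger P(0)\Phi\mid a(t)=a]$. They satisfy $\langle\Pi,X\rangle=1-\delta$, so $\|\Pi-X\|^2\le2\delta$ and $\Pi_a=P+O(\eta)$. By (1), $\Lambda_a\ge M^{-1}(\mathrm I-\Pi_a)$. For small $\delta_0$, we conclude that
$$\Lambda^0_a\ge P^\perp/(2M). \tag{18}$$

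The matrix $X_a-P$ is traceless and has at most one negative eigenvalue. Its trace norm is therefore at most twice its operator norm, and so is $O(\eta)$. The maps $\mathcal A_v$ and $\mathcal B$ are $O(1)$ in trace norm as well. In both expressions of the lemma, we may thus replace $(\Lambda,X)$ by $(\Lambda^0,P)$ at a cost of $O(\eta)$, independently of the dimension.

Since $\mathcal A_vP=0$, we have $[\mathcal G,\mathcal A_v]P=\mathcal A_v^2\mathcal BP$. This family is off-diagonal and hence orthogonal to $\Lambda^0$. This proves the second claim of the lemma.

For $k$, split $\mathcal A_v$ into its Hamiltonian part and $Q$. The Hamiltonian part contributes to $[\mathcal B,[\mathcal B,\mathcal A_v]]P$ a family of commutators with $P$. These are again off-diagonal. The part $Q$ contributes
$$\big([\mathcal B,[\mathcal B,Q]]P\big)_a=\sum_{a'}Q_{aa'}(w_a-w_{a'})^2\,\big(2FPF-F^2P-PF^2\big).$$
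Only $2FPF$ survives the pairing with $\Lambda^0_a$. By (18) and $\|[F,P]\|^2=2\|P^\perp F\psi\|^2$,
$$k=2\sum_{a,a'}\pi_aQ_{aa'}(w_a-w_{a'})^2\langle\psi|F\Lambda_a^0F|\psi\rangle+O(\eta)\ge\frac{c(v)}{M}-O(\eta).$$
Lemma 1(a) completes the proof. ∎

## Appendix E. Proof of the QAOA law (Theorem 4)

In this appendix, $O(\cdot)$ may also depend on the auxiliary functions chosen below, but not on $p$.

**Upper bound.** Put $p'=p-1$. Let $n$ and $\theta$ be smooth positive functions on $[0,1]$ with $\int n=1$. Let $v(t)$ run from $1$ to $0$ with
$$\dot v=-\frac1{\sqrt{p'}\,n(v)\theta(v)} .$$
Then $T=\sqrt{p'}\int n\theta$, and $v(t)=\gamma(t/T)$ with $\gamma$ independent of $p$.

Divide $[0,T]$ into $p'$ layers, each covering a range of $v$ on which $n$ has integral $1/p'$. Let $v_j$ be the time average of $v$ on layer $j$. The duration of this layer is $\tau_j=(1+O(1/p))\,\theta(v_j)/\sqrt{p'}$. Set $u=1$ on the centered subinterval of length $v_j\tau_j$, and $u=0$ on the rest of the layer. This gives at most $2p-1$ pulses.

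The function $U=\int(u-v)$ vanishes at the ends of each layer. On layer $j$, it differs by $O(T^{-3})$ from a sawtooth with mean zero and mean square $v_j^2(1-v_j)^2\tau_j^2/12$. There are $O(T^2)$ layers, each of length $O(1/T)$. Hence $U=O(1/T)$ and $\int_0^tU=O(T^{-2})$. Lemma 3 and a Riemann sum give
$$\sqrt p\,\delta\longrightarrow\int_0^1\Big(\frac g{n\theta}+h\theta^3n\Big)dv .$$
For $\sigma>0$, put $h_\sigma=h+\sigma$ and choose
$$n\propto g^{1/2}h_\sigma^{1/6},\qquad \theta=\Big(\frac g{3h_\sigma n^2}\Big)^{1/4}.$$
The limit is then at most $4\cdot3^{-3/4}\big(\int g^{1/2}h_\sigma^{1/6}\big)^{3/2}$. Letting $\sigma\to0$ proves the upper bound.

**Lower bound.** Put $\lambda=p^{-1/2}$. By the upper bound, it suffices to consider protocols with $\delta=O(\lambda)$. Then $\eta\to0$, and Lemma 2 applies. Fix $\beta>0$ and a $C^1$ function $\phi$ with compact support in $(0,1)$ and
$$0\le\phi\le\beta\,h^{1/6}g^{-1/2}.$$

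We may assume that adjacent pulses have different values. Group them into at most $p$ consecutive pairs, where the last group may be a single pulse. Let pulse $j$ have value $u_j$ and length $\tau_j$. Let $v_j$ be the value of $v$ at the switching time inside its pair, or at its start if it is single.

Call a pulse *active* if $v$ meets $\operatorname{supp}\phi$ during it. By Lemma 2(c), an active pulse has $\tau_j=O(\eta)$. On it, $v=v_j+O(\eta)$, and $v_j$ stays in a compact subset of $(0,1)$. In particular, the numbers
$$\alpha_j=c(v_j)(u_j-v_j)^2/12$$
are bounded away from zero.

Let $N$ denote either $Y$ or $Y+\lambda\phi(v)Z(v)$. On an active pulse, Lemma 2(a,b) gives $\dot N=(u_j-v_j)\Xi(v_j)+O(\eta)$. The scalar
$$\varphi(t)=\mathcal E(\Xi(v_j),N(t))/\sqrt{c(v_j)}$$
satisfies $\varphi^2\le\mathcal E(N)$. Its derivative has a fixed sign and modulus at least $(1-O(\eta))\sqrt{12\alpha_j}$. Therefore
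$$\int_{\text{pulse }j}\mathcal E(N)\,dt\ge\frac1{2\tau_j}\iint\big(\varphi(t)-\varphi(t')\big)^2dt\,dt'\ge(1-O(\eta))\,\alpha_j\tau_j^3 . \tag{19}$$

In what follows, sums run over the active pulses. With $N=Y$, (19) and (5) give $\sum\tau_j^3=O(\lambda)$. There are at most $2p$ pulses, so Hölder's inequality gives $\sum\tau_j=O(1/\lambda)$. By (5) again, the integral of $y$ over the active pulses is $O(1)$. Integrating (9) therefore yields
$$\int_0^T\phi(v)\,\mathcal E(Z,Y)\,dt=-\int_0^1\phi g\,dv+O(\eta).$$

Now take $N=Y+\lambda\phi Z$, so that
$$\mathcal E(Y)=\mathcal E(N)-2\lambda\phi\,\mathcal E(Z,Y)-\lambda^2\phi^2g .$$
Integrate over the active pulses and use (5) and (19). This gives
$$\delta\ge2\lambda\int_0^1\phi g\,dv+\sum_j\big(\alpha_j\tau_j^3-\lambda^2\phi(v_j)^2g(v_j)\,\tau_j\big)-O(\lambda\eta).$$
Minimizing over $\tau_j\ge0$ and using the bound on $\phi$ shows that each summand is at least
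$$-2\cdot3^{-3/2}\lambda^3\beta^3\,\frac{v_j(1-v_j)}{|u_j-v_j|}.$$
The last fraction equals $v_j$ if $u_j=1$, and $1-v_j$ if $u_j=0$. The fractions belonging to one group thus add up to at most one. Since there are at most $p=\lambda^{-2}$ groups,
$$\liminf_{p\to\infty}\sqrt p\,\delta_p\ge2\int_0^1\phi g\,dv-2\cdot3^{-3/2}\beta^3 .$$
Let $\phi$ increase to $\beta h^{1/6}g^{-1/2}$ on $(0,1)$, and choose $\beta^2=\sqrt3\,\mathcal L_{\rm b}$. The right side tends to $4\cdot3^{-3/4}\mathcal L_{\rm b}^{3/2}$, which matches the upper bound. ∎
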